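\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\def\R{{\bf R}}
\def\Z{{\bf Z}}
\def\C{{\bf C}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\w{{\bf w}}
\def\a{{\bf a}}
\def\b{{\bf b}}
\def\0{{\bf 0}}
\def\X{{\bf X}}
\def\E{{\mathbb E}}
\def\cL{{\cal L}}
\def\cP{{\cal P}}
\def\cS{{\cal S}}
\def\tr{{\rm tr}\,}
\def\Pf{{\rm Pf}}

\begin{document}

\title{Noncolliding generalized meanders, Gaussian matrix processes,\\
and an obstruction in the dimensions $d=5,7,9,\cdots$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The noncolliding system of $N$ generalized meanders started from the origin has two indices, $\nu>-1$ and $0\le\kappa<d$, where $d=2(\nu+1)$ is the Bessel dimension. Katori, Tanemura, Nagao and Komatsuda described it by Gaussian random matrices for $d=3$, $\kappa=1$ and for even $d$, $\kappa=d/2$, and asked for the corresponding theory for $d=5,7,9,\cdots$. We prove that in these dimensions, for every $N\ge2$ and every $\kappa$, the positions at two intermediate times are not the nonzero singular values of two jointly Gaussian matrices. The sizes, the covariance and a common multiplicity of the singular values are arbitrary. One time suffices if the support of the matrix is a symmetry class. More generally, the system is the singular-value process of a Gaussian matrix process for every $N$ if and only if $d$ is $1$, $3$ or even, $\kappa$ is an integer, and either $\kappa>\nu$ or $\nu=\kappa=0$. For $N\ge2$ the last condition is necessary even for an arbitrary Gaussian matrix at a single intermediate time. The proofs use the continuation of a Pfaffian formula in the variances, and the multiplicities of isoparametric hypersurfaces.
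\end{abstract}

\maketitle

\section{INTRODUCTION}

Particles that diffuse on a line and are forbidden to meet repel each other at all distances. For the vicious walkers of Fisher \cite{Fis84} this repulsion often has a simple explanation. In the continuum limit the positions are the eigenvalues of a matrix with freely moving Gaussian entries, and the interaction appears when the angular variables are integrated out \cite{KT02}. In this paper we ask how far this explanation extends for walkers on a half line.

The one-particle processes are the generalized meanders of Yor \cite{Yor92}. A generalized meander is a Bessel process of dimension $d=2(\nu+1)>0$ on $[0,T]$, weighted by the power $-\kappa$ of its final position, where $0\le\kappa<d$. Katori, Tanemura, Nagao and Komatsuda \cite{KTNK03} introduced the system $\X(t)=(X_1(t),\cdots,X_N(t))$ of $N$ such particles, started from the origin and conditioned not to collide up to time $T$. They identified the distribution of $\X(t)$ with that of a Gaussian two-matrix model in two situations. For $(\nu,\kappa)=(1/2,1)$ the model interpolates between the classes $C$ and $C$I of Altland and Zirnbauer \cite{AZ97}. For $\nu=0,1,2,\cdots$ and $\kappa=\nu+1$ it interpolates between the chiral unitary and chiral orthogonal ensembles. They left the dimensions $d=5,7,9,\cdots$ as an open problem.

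Katori and Tanemura \cite{KT04} turned these identities into equivalences of processes and added the pair $(-1/2,0)$. They later showed that $\X$ is a Pfaffian process for all real indices, and that the line $\kappa=\nu$ gives the orthogonal--unitary transition of Forrester, Nagao and Honner \cite{KT07,FNH99}. Akemann, Kieburg, Mielke and Vidal \cite{AKMV19} solved a related two-matrix model of antisymmetric matrices. A {\it non-Gaussian} matrix process is available for all indices from the results of Demni \cite{Dem07} and Katori \cite{Kat12}, as we recall in Section VII. To our knowledge it was not known for which indices a Gaussian one exists.

We now make the question precise. A {\it Gaussian matrix} is a complex rectangular matrix of any size whose entries have jointly Gaussian real and imaginary parts. Any mean and any covariance, degenerate or not, are allowed. A matrix has {\it radial coordinates} $0\le x_1\le\cdots\le x_N$ if its singular values are these numbers, each repeated $m$ times, together with any number of zeros. The multiplicity $m\ge1$ is arbitrary but not random. Thus $m=1$ for the rectangular matrices of the chiral theory, and $m=2$ for the Bogoliubov--de Gennes Hamiltonians.

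We call a real vector space $E$ of matrices a {\it symmetry class} if $MM^\dagger M\in E$ for all $M\in E$. This holds for any space defined by constraints $M=PM^{\#}Q$, where $P,Q$ are unitary and $M^\#$ is one of $M,M^*,M^T,M^\dagger$. In particular it holds for the ten classes of \cite{AZ97}. We consider three senses in which $\X$ may have a Gaussian model.
\begin{description}
\item[(M1)] For some $0<t_1<t_2<T$ there are two jointly Gaussian matrices whose radial coordinates are jointly distributed as $(\X(t_1),\X(t_2))$.
\item[(M2)] For some $0<t<T$ there is a Gaussian matrix whose support is a symmetry class and whose radial coordinates are distributed as $\X(t)$.
\item[(M3)] $\X$ has the finite-dimensional distributions of $\Phi(G(t))$. Here $G$ consists of finitely many independent standard Brownian motions and Brownian bridges of duration $T$, and $\Phi$ is a Borel map with $\Phi(\lambda g)=\lambda\Phi(g)$ for $\lambda>0$.
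\end{description}
Any Gaussian matrix process with radial coordinates $\X$ gives (M1). Property (M2) is the form of the results in \cite{KTNK03}. Property (M3) does not refer to matrices, and it allows nonlinear constructions. Define
\begin{equation}
\cS=\Big\{(\nu,\kappa):\ d\in\{1,3\}\cup\{2,4,6,\cdots\},\ \kappa\in\Z,\ \nu<\kappa<d\Big\}\cup\{(0,0)\}.
\label{eqn:S}
\end{equation}

\medskip\noindent
{\bf Theorem.} {\it Let $\nu>-1$ and $0\le\kappa<d$.

(i) If $(\nu,\kappa)\in\cS$, then for every $N$ there is a Gaussian matrix process whose radial coordinates have the law of $\X$, and (M1), (M2), (M3) all hold.

(ii) Let $N\ge2$. Suppose that for some $0<t<T$ the radial coordinates of some Gaussian matrix are distributed as $\X(t)$, or that (M3) holds. Then $N\kappa$ is an integer, and either $\kappa>\nu$ or $\nu=\kappa=0$.

(iii) Let $N\ge2$. If one of (M1), (M2), (M3) holds, then $d$ is $1$, $3$ or an even integer.

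Consequently each of (M1), (M2), (M3) holds for every $N$ if and only if $(\nu,\kappa)\in\cS$. For integer $\kappa$ this criterion holds for each fixed $N\ge2$.}

\medskip
The last statement follows because $2\kappa,3\kappa\in\Z$ imply $\kappa\in\Z$. Part (iii) answers the question of \cite{KTNK03} in the negative for Gaussian models in each of the three senses. Part (ii) shows that for $N\ge2$ the transition of \cite{FNH99} with $\kappa=\nu>0$ is not given by any Gaussian matrix, even when $d$ is even. Both are many-particle effects. For $N=1$ and integers $d,\kappa$, the meander is the modulus of a vector of $d-\kappa$ Brownian motions and $\kappa$ bridges \cite{Yor92}.

Section II collects known formulae. Part (i) is proved in Section III by the method of \cite{KTNK03,KT04}. The main contribution is the necessity. In Section IV we prove the restriction on $\kappa$ by continuing the one-time distribution to variances that the process never visits. In Section V we show that each of (M1)--(M3) makes the generator of the noncolliding Bessel processes an image of a flat Laplacian. In Section VI such an image yields an isoparametric hypersurface, whose multiplicities restrict $d$. Section VII contains concluding remarks.

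\section{NONCOLLIDING MEANDERS AND RADIAL MAPS}

\subsection{Transition probability densities}

Let $W=\{\x\in\R^N:0\le x_1\le\cdots\le x_N\}$ and $\delta=d-\kappa>0$. We put
$$
h(\x)=\prod_{j<k}(x_k^2-x_j^2),\qquad
J(\x)=h(\x)^2\prod_jx_j^{d-1},\qquad
J_1(\x)=h(\x)\prod_jx_j^{\delta-1},
$$
$$
n_1=N(N-1+\delta),\qquad n_2=N(N-1+\kappa),\qquad n=n_1+n_2 .
$$
The degrees of $J$ and $J_1$ are $n-N$ and $n_1-N$.

The Bessel process has the transition density $p^{(\nu)}(t,y|x)=t^{-d/2}y^{d-1}e^{-(x^2+y^2)/2t}\varphi(xy/t)$, where $\varphi(z)=z^{-\nu}I_\nu(z)$. The noncolliding Bessel processes have the transition density
\begin{equation}
q_t(\x,\y)=\frac{h(\y)}{h(\x)}\det\big[p^{(\nu)}(t,y_k|x_j)\big]
={\rm const}\cdot t^{-n/2}J(\y)\,e^{-(|\x|^2+|\y|^2)/2t}K(\x/t,\y).
\label{eqn:q}
\end{equation}
Here $K(\x,\y)\propto\det[\varphi(x_jy_k)]/\{h(\x)h(\y)\}$ is entire, and it grows at most exponentially in $\y$, locally uniformly in $\x$. It satisfies $K(\x,\y)=K(\y,\x)$, $K(\lambda\x,\y)=K(\x,\lambda\y)$ and $K(\0,\y)=1$. The Andr\'eief identity gives
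\begin{equation}
\int_Wq_t(\x,\y)\frac{\det[F_j(y_k)]}{h(\y)}\,d\y
=\frac1{h(\x)}\det\Big[\int_0^\infty p^{(\nu)}(t,y|x_k)F_j(y)\,dy\Big].
\label{eqn:And}
\end{equation}

Let $\cP$ be the algebra of symmetric polynomials in $x_1^2,\cdots,x_N^2$, and let
$$
\cL f=J^{-1}\nabla\cdot(J\nabla f)
=h^{-1}\sum_j\Big(\partial_j^2+\frac{d-1}{x_j}\partial_j\Big)(hf).
$$
This operator maps $\cP$ into itself and lowers the degree by two. We have
\begin{align}
\int_Wq_t(\x,\y)f(\y)\,d\y&=(e^{t\cL/2}f)(\x),\qquad f\in\cP,
\label{eqn:semi}\\
\int_Wq_t(\x,\y)e^{-\lambda|\y|^2/2}d\y&=(1+\lambda t)^{-n/2}\exp\Big(-\frac{\lambda|\x|^2}{2(1+\lambda t)}\Big).
\label{eqn:Lap}
\end{align}
The first formula is (\ref{eqn:And}) for even monomials $F_j$. The second holds because its integrand is a multiple of $q_{t'}(t'\x/t,\y)$ with $t'=t/(1+\lambda t)$.

The law of $\X$ is that of the noncolliding Bessel processes started from $\0$, weighted by a constant multiple of $J_1/J$ at time $T$ \cite{KT04}. By (\ref{eqn:q}) and Bayes' rule it is characterized by the following two properties (see also \cite{Kat12}). The vector $\X(T)$ has a density proportional to $J_1(\y)e^{-|\y|^2/2T}$. In reversed time $\X$ is Markov, and for $0<t_1<t_2\le T$
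\begin{equation}
{\rm Prob}\big(\X(t_1)\in d\x\,\big|\,\X(t_2)=\y\big)=q_{\sigma^2}(c\y,\x)\,d\x,
\qquad c=\frac{t_1}{t_2},\quad\sigma^2=\frac{t_1(t_2-t_1)}{t_2}.
\label{eqn:back}
\end{equation}

For $0<t<T$ we set $s=t$ and $r=t(1-t/T)$, and write $P_{s,r}$ for the law of $\X(t)$. Every pair $0<r<s$ arises from some $(t,T)$. Since $1/r-1/s=1/(T-t)$,
\begin{equation}
P_{s,r}(d\x)\propto J(\x)\,e^{-|\x|^2/2s}\,\psi\big(\x\sqrt{1/r-1/s}\big)\,d\x,
\qquad\psi(\x)=\int_Wq_1(\x,\z)\frac{J_1(\z)}{J(\z)}\,d\z .
\label{eqn:Psr}
\end{equation}
The function $\psi$ is continuous and $\psi(\0)>0$. By (\ref{eqn:back}) with $t_2=T$, the law $P_{s,r}$ is also the average of $q_r(\sqrt{s-r}\,\z,\cdot)$ over $\z$ with density proportional to $J_1(\z)e^{-|\z|^2/2}$. Hence $P_{1,r}\to q_1(\0,\cdot)$ as $r\to1$, and (\ref{eqn:Lap}) gives
\begin{equation}
\int e^{-\lambda|\x|^2/2}P_{s,r}(d\x)=(1+\lambda s)^{-n_1/2}(1+\lambda r)^{-n_2/2}.
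\label{eqn:norm}
\end{equation}

\subsection{The covariance of a Gaussian model}

Let $g$ be a Gaussian vector in a Euclidean space, with $|g|$ distributed as $|\x|$ under $P_{s,r}$. Denote by $v_i\ge0$ the eigenvalues of its covariance, and by $\mu_i$ the components of its mean in an orthonormal eigenbasis. The logarithmic derivative of (\ref{eqn:norm}) reads
$$
\sum_i\frac{v_i}{1+\lambda v_i}+\sum_i\frac{\mu_i^2}{(1+\lambda v_i)^2}
=\frac{n_1s}{1+\lambda s}+\frac{n_2r}{1+\lambda r}.
$$
By uniqueness of partial fractions, $g$ is centered and
\begin{equation}
g=\sqrt s\,u+\sqrt r\,v ,
\label{eqn:UV}
\end{equation}
where $u$ and $v$ are independent standard Gaussian vectors in orthogonal subspaces $U$ and $V$ of dimensions $n_1$ and $n_2$. In particular $N\kappa$ is an integer.

A {\it radial map} on a Euclidean space $E$ will mean a continuous map $\Phi:E\to W$ such that $\Phi(\lambda g)=\lambda\Phi(g)$ for $\lambda>0$, $|\Phi(g)|=|g|$, and $f\circ\Phi$ is a polynomial for every $f\in\cP$. We will use the following condition.
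\begin{description}
\item[(R)] For some $0<r<s$ there are a radial map $\Phi$ and a Gaussian vector $g$ such that $\Phi(g)$ has the law $P_{s,r}$.
\end{description}
A Gaussian matrix whose radial coordinates have the law $P_{s,r}$ gives (R). Indeed, use the norm $|M|^2=m^{-1}\tr M^\dagger M$. By (\ref{eqn:UV}) the support is an $n$-dimensional vector space $E=U\oplus V$. By continuity every matrix in $E$ has radial coordinates, and $\sum_jx_j^{2k}=m^{-1}\tr(M^\dagger M)^k$ is a polynomial on $E$.

If (R) holds, then
\begin{equation}
\Phi(\sqrt s\,u+\sqrt r\,v)\ \mbox{ has the law }\ P_{s,r}\ \mbox{ for {\it all} }\ 0<r<s.
\label{eqn:all}
\end{equation}
To see this, weight the two laws by $e^{-\lambda|g|^2/2}=e^{-\lambda|\x|^2/2}$ with $\lambda>-1/s$. Both in (\ref{eqn:UV}) and in (\ref{eqn:Psr}) this adds $\lambda$ to $1/s$ and to $1/r$. A dilatation multiplies $s$ and $r$ by a common factor. These two operations act transitively on $\{0<r<s\}$.

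\section{GAUSSIAN MATRIX PROCESSES FOR THE INDICES IN $\cS$}

For $\nu=0,1,2,\cdots$ let $E$ be the space of complex $(N+\nu)\times N$ matrices, with $m=1$. For $\nu=-1/2$ and $\nu=1/2$ let $E$ be the space of real antisymmetric matrices of size $2N$ and $2N+1$, respectively, with $m=2$. These spaces are symmetry classes. We use the following known fact. If $M\in E$ has distinct positive radial coordinates $\x$, and $\xi$ is standard Gaussian in $E$, then the radial coordinates of $M+\sqrt t\,\xi$ have the density $q_t(\x,\cdot)$. See \cite{JSV96,KO01} for the rectangular case, and \cite{HC57,Gra99,KT04} for the antisymmetric case.

We choose a subspace $U\subset E$ as follows.
\begin{center}
\begin{tabular}{lll}
\hline
$(\nu,\kappa)$ & $\delta$ & $U$\\
\hline
$\nu\in\Z$, $\nu<\kappa\le2\nu+1$\quad & $1,\cdots,\nu+1$\quad & real matrices supported in the first $N+\delta-1$ rows\\
$(0,0)$ & $2$ & complex symmetric matrices\\
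$(-1/2,0)$ & $1$ & $\widetilde Z$, with $Z$ real of size $N\times N$\\
$(1/2,1)$ & $2$ & $\widetilde Z$, with $Z$ real of size $(N+1)\times N$\\
$(1/2,2)$ & $1$ & $\widetilde Z\oplus0$, with $Z$ real of size $N\times N$\\
\hline
\end{tabular}
\end{center}
Here $\widetilde Z=\left(\begin{smallmatrix}0&Z\\-Z^T&0\end{smallmatrix}\right)$. The table exhausts $\cS$. The singular values of a standard Gaussian real $(N+\delta-1)\times N$ matrix have a density proportional to $J_1(\x)e^{-|\x|^2/2}$. The same holds for complex symmetric matrices with $\delta=2$ \cite{Hua63,For10}. So in every row a standard Gaussian element of $U$ has this radial density.

Let $B(t)$ be a standard Brownian motion in $E$, let $\Pi_U$ be the orthogonal projection onto $U$, and define
\begin{equation}
M(t)=\Big(B(t)-\frac tTB(T)\Big)+\frac tT\,\Pi_UB(T),\qquad0\le t\le T.
\label{eqn:M}
\end{equation}
The radial coordinates of $M(T)$ are distributed as $\X(T)$. The first term in (\ref{eqn:M}) is a Brownian bridge independent of $B(T)$. Hence, given the path on $[t_2,T]$, the matrix $M(t_1)$ is distributed as $cM(t_2)+\sigma\xi$. The radial coordinates are therefore Markov in reversed time with the kernel (\ref{eqn:back}), and they have the law of $\X$.

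This gives (M1). For $0<t<T$ the support of $M(t)$ is $E$, which gives (M2). The components of $M$ in $U$ and $U^\perp$ are independent Brownian motions and bridges, which gives (M3). Part (i) of the Theorem is proved.

\section{CONTINUATION IN THE VARIANCES AND THE INDEX $\kappa$}

In this section we assume (R) and $N\ge2$. The process only visits variances $r<s$, but the vector (\ref{eqn:UV}) also makes sense at $(s,r)=(0,1)$. We compute a transform of the law of $\Phi(v)$, and show that for $\kappa\le\nu$ it leads to a contradiction unless $\nu=\kappa=0$.

\subsection{Pfaffian formula}

Put $w_j=x_j^2/2$ and $D(\w)=\prod_{j<k}(w_k-w_j)$. For smooth functions $\chi_1,\cdots,\chi_N$ on $\R$ let
$$
[\chi_1,\cdots,\chi_N](\w)=\det[\chi_j(w_k)]/D(\w).
$$
This is a determinant of divided differences. It is therefore continuous on $\R^N$, and bounded in terms of the derivatives of the $\chi_j$ of order less than $N$. For $\theta\in\R^N$ and $s,r\ge0$, let $\Psi_{s,r}(\theta)$ be its expectation when $\chi_j(w)=e^{i\theta_jw}$ and $\x=\Phi(\sqrt s\,u+\sqrt r\,v)$.

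Let $0<r<s$. We use (\ref{eqn:all}), the description of $P_{s,r}$ as an average of $q_r$, and (\ref{eqn:And}). The one-particle integrals are given by the case $N=1$ of (\ref{eqn:Lap}), with $\lambda=-i\theta_j$. The result is
\begin{equation}
(s-r)^{N(N-1)/2}\Psi_{s,r}(\theta)
=C\prod_j(1-i\theta_jr)^{-d/2}\int_{0<z_1<\cdots<z_N}\det\big[z_k^{\delta/2-1}e^{-\alpha_jz_k}\big]\,d\z,
\qquad\alpha_j=\frac{1-i\theta_js}{1-i\theta_jr}.
\label{eqn:Psi1}
\end{equation}
In this subsection $C$ denotes nonzero constants that depend only on $N$ and $\delta$.

On the plane cut along $(-\infty,-1]\cup[1,\infty)$ define
$$
Q_\delta(\zeta)=c_\delta\int_0^\zeta(1-y^2)^{\delta/2-1}dy,
$$
with $c_\delta>0$ chosen so that $Q_\delta(1)=1$. For ${\rm Re}\,\alpha,{\rm Re}\,\alpha'>0$ we have
\begin{equation}
\int_0^\infty\!\!\int_0^\infty{\rm sgn}(z'-z)\frac{(zz')^{\delta/2-1}}{\Gamma(\delta/2)^2}e^{-\alpha z-\alpha'z'}dz\,dz'
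=\alpha^{-\delta/2}\alpha'^{-\delta/2}\,Q_\delta\Big(\frac{\alpha-\alpha'}{\alpha+\alpha'}\Big).
\label{eqn:sgn}
\end{equation}
For positive $\alpha,\alpha'$ this holds because $(\gamma-\gamma')/(\gamma+\gamma')$ has the density $Q_\delta'/2$ on $(-1,1)$ when $\gamma,\gamma'$ are independent gamma variables of shape $\delta/2$. The general case follows by analytic continuation. De Bruijn's formula \cite{dB55} now turns (\ref{eqn:Psi1}) into
\begin{equation}
(s-r)^{N(N-1)/2}\Psi_{s,r}(\theta)
=C\prod_j(1-i\theta_js)^{-\delta/2}(1-i\theta_jr)^{-\kappa/2}\;
\Pf\Big[Q_\delta\Big(\frac{\alpha_j-\alpha_k}{\alpha_j+\alpha_k}\Big)\Big].
\label{eqn:Psi2}
\end{equation}
For odd $N$ the antisymmetric matrix is bordered by a column of ones.

On both sides of (\ref{eqn:Psi2}) the Taylor coefficients at $\theta=0$ are polynomials in $(s,r)$. On the left this is because they are Gaussian expectations of the polynomials $f\circ\Phi$. Both sides are also real analytic in $\theta\in\R^N$, the left one because $\sum_jw_j=|g|^2/2$ has exponential moments. Hence (\ref{eqn:Psi2}) remains true at $(s,r)=(0,1)$. At that point we write
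$$
b(\theta)=(1-i\theta)^{-\kappa/2},\qquad
\zeta(\theta,\theta')=\frac{i(\theta-\theta')}{2-i(\theta+\theta')},\qquad
A(\theta,\theta')=b(\theta)b(\theta')\,Q_\delta(\zeta(\theta,\theta')).
$$
Note that $b$ is the characteristic function of the gamma law $\gamma_\kappa$ of shape $\kappa/2$, where $\gamma_0$ is the point mass at $0$.

For the rest of this section {\it assume that $\kappa\le\nu$}, that is, $\delta-\kappa\ge2$. Then $\delta\ge2$, and integration along a segment gives
\begin{equation}
|Q_\delta(\zeta)|\le c_\delta(1+|\zeta|)^{\delta-1}.
\label{eqn:Qbound}
\end{equation}
Thus $A$ has polynomial growth. For $\chi\in C_c^\infty(\R)$ write $\chi(w)=\int\widehat\chi(\theta)e^{i\theta w}d\theta$, and put
$$
A(\chi_1,\chi_2)=\iint\widehat\chi_1(\theta)\widehat\chi_2(\theta')A(\theta,\theta')\,d\theta\,d\theta',
\qquad b(\chi)=\int\chi\,d\gamma_\kappa .
$$
Integrating (\ref{eqn:Psi2}) against $\prod_j\widehat\chi_j(\theta_j)$, we obtain
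\begin{equation}
\E\,[\chi_1,\cdots,\chi_N](\w)=C\,\Pf\big[A(\chi_j,\chi_k)\big],\qquad w_j=\Phi_j(v)^2/2.
\label{eqn:PfV}
\end{equation}
For odd $N$ the border consists of the numbers $b(\chi_j)$.

\subsection{Oscillating test functions}

Let $\ell=[N/2]$. Choose nonzero, nonnegative functions $\eta_1,\cdots,\eta_\ell\in C_c^\infty(0,\infty)$ with disjoint supports, and set
$$
\chi_{2j-1}(w)=\eta_j(w)e^{i\lambda w},\qquad\chi_{2j}(w)=\eta_j(w)e^{-i\lambda w}.
$$
For odd $N$ add $\chi_N=\eta_0\ge0$, with $\eta_0(0)>0$ and with support disjoint from the others. Then $b(\eta_0)>0$. We let $\lambda\to\infty$ in (\ref{eqn:PfV}).

Consider first the right side. For fixed $\theta,\theta'$ put $\tau=1-i(\theta+\theta')/2$. Then $\zeta(\theta+\lambda,\theta'-\lambda)=i\{\lambda+(\theta-\theta')/2\}/\tau$, so that
$$
\lambda^{-(\delta-\kappa-1)}A(\theta+\lambda,\theta'-\lambda)\longrightarrow\frac{ic_\delta}{\delta-1}\,\tau^{1-\delta}.
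$$
For $\lambda\ge1$ the left side is bounded by a fixed polynomial in $|\theta|,|\theta'|$. This follows from (\ref{eqn:Qbound}) and the inequality $|1-i(\theta\pm\lambda)|^{-1}\le2(1+|\theta|)/\lambda$. Moreover
\begin{equation}
\tau^{1-\delta}=\int_0^\infty e^{i(\theta+\theta')w}\beta(w)\,dw,\qquad
\beta(w)=\frac{2^{\delta-1}w^{\delta-2}e^{-2w}}{\Gamma(\delta-1)}.
\label{eqn:beta}
\end{equation}
Dominated convergence gives
$$
\lambda^{-(\delta-\kappa-1)}A(\chi_{2j-1},\chi_{2k})\longrightarrow\frac{ic_\delta}{\delta-1}\int\eta_j\eta_k\,\beta\,dw ,
$$
and the limit is nonzero exactly when $j=k$.

Up to antisymmetry, every other entry of the Pfaffian stays bounded, and so does the border. Indeed $|b(\theta)|\le1$, and
$$
|\zeta(\theta\pm\lambda,\theta'\pm\lambda)|\le|\theta-\theta'|/2\quad\mbox{(equal signs)},\qquad
|\zeta(\theta\pm\lambda,\theta')|\le1+|\theta'| .
$$
Since $\delta-\kappa-1\ge1$, we conclude that
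\begin{equation}
\lambda^{-\ell(\delta-\kappa-1)}\,\E\,[\chi_1,\cdots,\chi_N](\w)\quad\mbox{has a nonzero limit.}
\label{eqn:limit}
\end{equation}

Next consider the function $[\chi_1,\cdots,\chi_N]$ at a point with $D(\w)\ne0$. It vanishes unless exactly two coordinates $w_j',w_j''$ lie in each ${\rm supp}\,\eta_j$, $1\le j\le\ell$, and, for odd $N$, the remaining one lies in ${\rm supp}\,\eta_0$. In that case the determinant factorizes into blocks. The supports are at positive distance from each other, so
$$
\big|[\chi_1,\cdots,\chi_N](\w)\big|\le{\rm const}\prod_{j=1}^\ell\Big|\frac{\sin\lambda(w_j'-w_j'')}{w_j'-w_j''}\Big| .
$$
Hence $\lambda^{-\ell}[\chi_1,\cdots,\chi_N]$ is uniformly bounded, by continuity also where $D=0$, and it tends to zero wherever $D\ne0$. Comparison with (\ref{eqn:limit}) shows that $\delta=\kappa+2$, and that $D(\w)=0$ with positive probability. But $D(\w)^2$ is a polynomial in the Gaussian vector $v$. Therefore
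\begin{equation}
\delta=\kappa+2,\qquad D(\w)=0\ \mbox{ almost surely.}
\label{eqn:border}
\end{equation}

\subsection{The borderline $\kappa=\nu$}

Suppose that $\kappa>0$. Take nonzero, nonnegative $\chi_1,\cdots,\chi_N\in C_c^\infty(0,\infty)$, supported in disjoint closed intervals arranged in increasing order. Then $[\chi_1,\cdots,\chi_N]$ vanishes near $\{D=0\}$. By (\ref{eqn:border}) the left side of (\ref{eqn:PfV}) is zero.

To evaluate the right side we integrate by parts:
$$
Q_{\kappa+2}(\zeta)=\frac{c_{\kappa+2}}{\kappa+1}\,\zeta(1-\zeta^2)^{\kappa/2}+Q_\kappa(\zeta).
$$
Since $1-\zeta^2=(1-i\theta)(1-i\theta')/\tau^2$, the first term contributes a multiple of $(\theta-\theta')\tau^{1-\delta}$ to $A(\theta,\theta')$. By (\ref{eqn:beta}) it contributes to $A(\chi_j,\chi_k)$ a multiple of $\int(\chi_j'\chi_k-\chi_j\chi_k')\beta\,dw$, which is zero.

For the second term we use (\ref{eqn:sgn}) with $\kappa$ in place of $\delta$, $\alpha=1-i\theta$ and $\alpha'=1-i\theta'$. For $j<k$ it gives
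$$
A(\chi_j,\chi_k)=-\iint{\rm sgn}(w'-w)\chi_j(w)\chi_k(w')\,\gamma_\kappa(dw)\gamma_\kappa(dw')=-b(\chi_j)b(\chi_k).
$$
The Pfaffian in (\ref{eqn:PfV}) is thus $(-1)^\ell\prod_jb(\chi_j)\ne0$, a contradiction. So $\kappa=0$ and $\delta=2$, which means $\nu=0$. Together with (\ref{eqn:UV}), this proves the following.

\medskip\noindent
{\bf Proposition 1.} {\it If $N\ge2$ and (R) holds, then $N\kappa\in\Z$, and either $\kappa>\nu$ or $\nu=\kappa=0$.}

\medskip
This is part (ii) of the Theorem for Gaussian matrices. In Section V-B we show that (M3) also implies (R).

\section{GAUSSIAN MODELS AND IMAGES OF THE LAPLACIAN}

We call a radial map $\Phi$ on an $n$-dimensional Euclidean space {\it intertwining} if its image meets the interior of $W$ and
\begin{equation}
\Delta(f\circ\Phi)=(\cL f)\circ\Phi\qquad\mbox{for all }f\in\cP .
\label{eqn:inter}
\end{equation}
Matrix spectra are studied as images of Laplacians in this sense in \cite{BZ13}. The condition on the image is automatic below, since all the laws involved have densities on $W$.

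\subsection{Hermite expansion}

We recall the expansion $F=\sum_kF_k$ of a square-integrable function of a standard Gaussian vector \cite{Jan97}. The term $F_k$ belongs to the $k$-th chaos, which consists of the functions $e^{-\Delta/2}H$ with $H$ a homogeneous polynomial of degree $k$. By a {\it $\rho$-pair} we mean jointly Gaussian standard vectors $g,g'$ with cross covariance $\rho I$. We have
\begin{equation}
\E\,F(g)F(g')=\sum_k\rho^k\,\E F_k^2,\qquad
\E|\nabla F|^2=\sum_kk\,\E F_k^2 ,
\label{eqn:chaos}
\end{equation}
where the second formula will be used only for polynomials.

For $f\in\cP$ homogeneous of degree $k$, put $\widetilde f=e^{-\cL/2}f$. Let $\Phi$ be a homogeneous Borel map into $W$, and suppose that $\widetilde f\circ\Phi=e^{-\Delta/2}H$ belongs to the $k$-th chaos. Comparing the terms of degree $k$ and $k-2$ along almost every ray, we find
\begin{equation}
f\circ\Phi=H,\qquad(\cL f)\circ\Phi=\Delta H\qquad\mbox{almost everywhere.}
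\label{eqn:crit}
\end{equation}

Define the two-point density
\begin{equation}
\mu_\rho(\x,\y)=q_1(\0,\y)\,q_{1-\rho^2}(\rho\y,\x)
\propto J(\x)J(\y)\exp\Big(-\frac{|\x|^2+|\y|^2}{2(1-\rho^2)}\Big)K\Big(\frac{\rho\x}{1-\rho^2},\y\Big).
\label{eqn:mu}
\end{equation}
It is symmetric, so both marginals are $q_1(\0,\cdot)$. By (\ref{eqn:semi}),
\begin{equation}
\int_Wq_{1-\rho^2}(\rho\y,\x)\widetilde f(\x)\,d\x=(e^{-\rho^2\cL/2}f)(\rho\y)=\rho^k\widetilde f(\y).
\label{eqn:eigen}
\end{equation}

Suppose that for every $0<\rho<1$ the image $(\Phi(g),\Phi(g'))$ of a $\rho$-pair has the density $\mu_\rho$. For $F=\widetilde f\circ\Phi$, Eqs.~(\ref{eqn:chaos}) and (\ref{eqn:eigen}) give $\sum_j\rho^j\,\E F_j^2=\rho^k\,\E F^2$. So $F$ belongs to the $k$-th chaos, and (\ref{eqn:crit}) holds for every homogeneous $f\in\cP$.

The elementary symmetric polynomials of the $x_j^2$ map $W$ homeomorphically onto a closed set. Hence $\Phi$ has a continuous homogeneous version for which all $f\circ\Phi$ are polynomials and (\ref{eqn:inter}) holds. The quadratic form $|\Phi(g)|^2$ has the law $\chi^2_n$. It therefore equals $|\Pi g|^2$ for an orthogonal projection $\Pi$ of rank $n$. Each polynomial $f\circ\Phi$ is then bounded, and so constant, on every translate of $\ker\Pi$. We have proved the following.

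\medskip\noindent
{\bf Lemma.} {\it Let $\Phi$ be a homogeneous Borel map from a Euclidean space into $W$ that sends $\rho$-pairs to $\mu_\rho$ for all $0<\rho<1$. Then $\Phi$ agrees almost everywhere with an orthogonal projection followed by an intertwining radial map.}

\subsection{Functions of Brownian motions and bridges}

Assume (M3). Take $t_1=\rho^2t_2$ and let $t_2\to0$. The Gaussian pair $(G(t_1)/\sqrt{t_1},G(t_2)/\sqrt{t_2})$ converges in total variation to a $\rho$-pair, so its image under $\Phi$ converges as well. On the other hand, $\X(t_2)/\sqrt{t_2}$ has the law $P_{1,1-t_2/T}$, which tends to $q_1(\0,\cdot)$. Given that this vector equals $\y$, the vector $\X(t_1)/\sqrt{t_1}$ has the density $q_{1-\rho^2}(\rho\y,\cdot)$ by (\ref{eqn:back}).

Thus the Lemma applies, and $\Phi=\Phi_0\circ\Pi$ almost everywhere with $\Phi_0$ intertwining. For $0<t<T$ the vector $G(t)$ has a density, so $\X(t)$ is distributed as $\Phi_0(\Pi G(t))$. Hence (R) holds, which completes the proof of part (ii).

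\subsection{Two jointly Gaussian matrices}

Assume (M1), with matrices $M_1,M_2$. By Section II-B they are centered, and their supports are $n$-dimensional Euclidean spaces $E_1,E_2$ that carry radial maps $\Phi,\Phi'$. With $c$ and $\sigma$ as in (\ref{eqn:back}), write
$$
M_1=c\,OM_2+\xi ,
$$
where $O:E_2\to E_1$ is linear and $\xi$ is a centered Gaussian vector independent of $M_2$. Eqs.~(\ref{eqn:Lap}) and (\ref{eqn:back}) give, for $\lambda>0$,
\begin{equation}
\E\big[e^{-\lambda|M_1|^2/2}\,\big|\,|M_2|\big]=(1+\lambda\sigma^2)^{-n/2}e^{-\lambda'|M_2|^2/2},
\qquad\lambda'=\frac{c^2\lambda}{1+\lambda\sigma^2}.
\label{eqn:cond}
\end{equation}
Conditioning on $|M_2|<\varepsilon$ and letting $\varepsilon\to0$, we see that $|\xi|^2/\sigma^2$ has the law $\chi_n^2$. So $\xi$ has covariance $\sigma^2I$. We can now integrate over $\xi$ in (\ref{eqn:cond}), and find
$$
\E\big[e^{-\lambda'|OM_2|^2/2}\,\big|\,|M_2|\big]=e^{-\lambda'|M_2|^2/2}
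$$
for all small $\lambda'>0$. Hence $|OM_2|=|M_2|$ almost surely, and $O$ is an isometry. We use it to identify $E_1$ and $E_2$ with $\R^n$.

The densities of $(M_1,M_2)$ and of $(\X(t_1),\X(t_2))$ now have the forms
$$
e^{-|g|^2/2\sigma^2}e^{c\langle g,g'\rangle/\sigma^2}k_1(g'),\qquad
J(\x)J(\y)\,e^{-|\x|^2/2\sigma^2}K(c\x/\sigma^2,\y)\,k_2(\y).
$$
The functions $k_1,k_2$ are continuous, and positive at the origin. For $k_2$ this follows from (\ref{eqn:Psr}), because $t_2<T$.

Let $a,a'$ be continuous functions on $W\cap S^{N-1}$. We weight both laws by $a(\x/|\x|)a'(\y/|\y|)$ and compare the densities of the two norms $R,R'$. After the common factor $(RR')^{n-1}e^{-R^2/2\sigma^2}$ is cancelled, we have for all $R,R'>0$
\begin{multline}
\iint a(\Phi(\omega))\,a'(\Phi'(\omega'))\,e^{z\langle\omega,\omega'\rangle}k_1(R'\omega')\,d\omega\,d\omega'\\
=\iint a(\vartheta)\,a'(\vartheta')\,K(z\vartheta,\vartheta')\,k_2(R'\vartheta')J(\vartheta)J(\vartheta')\,d\vartheta\,d\vartheta' .
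\label{eqn:polar}
\end{multline}
Here $z=cRR'/\sigma^2$, while $\omega,\omega'$ range over $S^{n-1}$ and $\vartheta,\vartheta'$ over $W\cap S^{N-1}$.

Let $R'\to0$ with $z$ fixed. Then (\ref{eqn:polar}) holds for every $z>0$ with $k_1,k_2$ replaced by positive constants. In this identity put $z=\rho RR'/(1-\rho^2)$, and multiply by $(RR')^{n-1}e^{-(R^2+R'^2)/2(1-\rho^2)}$. By (\ref{eqn:mu}) the result says that $(\Phi(g),\Phi'(g'))$ has the density $\mu_\rho$ for every $\rho$-pair.

Letting $\rho\to1$ and using (\ref{eqn:eigen}), we get $\E\{\widetilde f(\Phi(g))-\widetilde f(\Phi'(g))\}^2=0$. The polynomials $\widetilde f$ span $\cP$, so $\Phi=\Phi'$. By the Lemma this map is intertwining.

\subsection{One Gaussian matrix in a symmetry class}

Assume (M2), and let $\Phi$ be the radial map on the support $E$. Letting $r\to s=1$ in (\ref{eqn:all}), we see that $\Phi$ sends the standard Gaussian law to $q_1(\0,\cdot)$.

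By polarization, $ZM^\dagger M+MZ^\dagger M+MM^\dagger Z\in E$ for all $M,Z\in E$. Taking $Z=M(M^\dagger M)^{k-1}$, we find by induction that all these odd powers of $M$ belong to $E$. The gradient in $E$ of $T_k=m^{-1}\tr(M^\dagger M)^k$ is therefore $2kM(M^\dagger M)^{k-1}$, and
$$
\langle\nabla T_k,\nabla T_l\rangle=4kl\,T_{k+l-1}.
$$
The power sums $\sum_jx_j^{2k}$ on $\R^N$ obey the same relation, and they generate $\cP$. Hence $|\nabla(f\circ\Phi)|^2=|\nabla f|^2\circ\Phi$ for every $f\in\cP$.

If $f$ is homogeneous of degree $k$, then $(\cL-\x\cdot\nabla)\widetilde f=-k\widetilde f$. We multiply by $\widetilde f$ and integrate by parts against $J(\x)e^{-|\x|^2/2}$ on $W$. There are no boundary terms, since $J=0$ on $\{x_j=x_{j+1}\}$ and $J\partial_1\widetilde f={\cal O}(x_1^d)$. For $F=\widetilde f\circ\Phi$ we obtain
$$
\E|\nabla F|^2=k\,\E F^2 .
$$
As $F$ is a polynomial of degree at most $k$, (\ref{eqn:chaos}) forces it into the $k$-th chaos. Then (\ref{eqn:crit}) gives (\ref{eqn:inter}). The three cases together prove the following.

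\medskip\noindent
{\bf Proposition 2.} {\it Each of (M1), (M2), (M3) implies that an intertwining radial map exists.}

\section{ISOPARAMETRIC HYPERSURFACES AND THE DIMENSION $d$}

Let $N\ge2$ and let $\Phi$ be an intertwining radial map on $\R^n$. We show that its regular fibres are isoparametric submanifolds, and then pass to a slice of rank two. These constructions come from the work of Terng \cite{Ter85} and of Hsiang, Palais and Terng \cite{HPT88}. We give direct arguments in order to keep track of the multiplicities. For the related geometry of Dyson's Brownian motion see \cite{HIM22}.

\subsection{Curvatures of the fibres}

Let $\Omega$ be the preimage of the interior of $W$, a nonempty open set. Generators of $\cP$ are local coordinates in that interior, so $\Phi$ is smooth on $\Omega$. Applying (\ref{eqn:inter}) to products gives $\langle\nabla(f\circ\Phi),\nabla(f'\circ\Phi)\rangle=(\nabla f\cdot\nabla f')\circ\Phi$ for $f,f'\in\cP$. By the chain rule, this identity and (\ref{eqn:inter}) extend to smooth functions on the interior of $W$. The vector fields $\xi_j=\nabla\Phi_j$ thus satisfy
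\begin{equation}
\langle\xi_j,\xi_k\rangle=\delta_{jk},\qquad{\rm div}\,\xi_j=(\partial_j\ln J)\circ\Phi\qquad\mbox{on }\Omega .
\label{eqn:frame}
\end{equation}

For $\a\in\R^N$ put $\xi_\a=\sum_ja_j\xi_j$, and let $S_\a$ be the Hessian of $\a\cdot\Phi$, which is the derivative of $\xi_\a$. Since $|\xi_\a|$ is constant, $S_\a\xi_\a=0$. So the integral curves of $\xi_\a$ are straight lines, and for small $\a$ the time-one flow is $g\mapsto g'=g+\xi_\a(g)$, with
$$
\Phi(g')=\Phi(g)+\a .
$$
Differentiating in $\a$ along $\b$ gives $\langle\xi_j(g'),\xi_\b(g)\rangle=b_j$. Since $|\xi_\b(g)|=|\b|$, it follows that
\begin{equation}
\xi_\b(g+\xi_\a(g))=\xi_\b(g).
\label{eqn:flat}
\end{equation}
The derivative of (\ref{eqn:flat}) in $\a$ gives $S_\b\xi_\a=0$. Its derivative in $g$ gives $S_\b(g')=S_\b(g)(I+S_\a(g))^{-1}$. The left side is symmetric, so $S_\a$ and $S_\b$ commute.

Fix $g\in\Omega$ and put $\y=\Phi(g)$. Let ${\cal T}$ be the orthogonal complement of the $\xi_j(g)$, which is the tangent space of the fibre through $g$. The operators $S_\a$ are simultaneously diagonal on ${\cal T}$, with eigenvalues $l_1(\a),\cdots,l_{n-N}(\a)$ that are linear in $\a$. Write $J=\prod_\alpha\alpha^{m_\alpha}$, where $\alpha$ runs over the linear forms $x_j$, with $m_\alpha=d-1$, and $x_k\pm x_j$ $(j<k)$, with $m_\alpha=2$. Liouville's formula for the flow and (\ref{eqn:frame}) give, for small $\a$,
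\begin{equation}
\prod_i(1+l_i(\a))=\det(I+S_\a)=\frac{J(\y+\a)}{J(\y)}=\prod_\alpha\Big(1+\frac{\alpha(\a)}{\alpha(\y)}\Big)^{m_\alpha}.
\label{eqn:Liou}
\end{equation}
Taking logarithms, we get $\sum_il_i(\a)^k=\sum_\alpha m_\alpha\{\alpha(\a)/\alpha(\y)\}^k$ for all $k\ge1$. For generic $\a$ the numbers $\alpha(\a)/\alpha(\y)$ are distinct and nonzero. Hence exactly $m_\alpha$ of the forms $l_i$ equal $\alpha/\alpha(\y)$. In particular {\it $d$ is a positive integer}. Since $\sum_\alpha m_\alpha=n-N$, we have
\begin{equation}
{\cal T}=\bigoplus_\alpha{\cal T}_\alpha,\qquad\dim{\cal T}_\alpha=m_\alpha,\qquad
S_\a=\frac{\alpha(\a)}{\alpha(\y)}\ \mbox{ on }{\cal T}_\alpha .
\label{eqn:roots}
\end{equation}

\subsection{Reduction to two particles}

Let $d\ge2$. The fibre $Y=\Phi^{-1}(\y)$ is a compact submanifold. Take $\a=(-y_1,-y_2,0,\cdots,0)$ and define $\pi(g)=g+\xi_\a(g)$ on $Y$. By (\ref{eqn:roots}) the derivative of $\pi$ equals $\alpha(\y+\a)/\alpha(\y)$ on ${\cal T}_\alpha$. This number vanishes exactly for $\alpha=x_1,\,x_2,\,x_2\pm x_1$. So $\pi$ has constant rank, and the kernel ${\cal T}_0$ of its derivative has dimension $2d+2$.

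Let $\Sigma$ be a connected component of a nonempty fibre $\pi^{-1}(o)$. It is a compact submanifold with tangent spaces ${\cal T}_0$. By the constant rank theorem, the image ${\cal T}\ominus{\cal T}_0$ of the derivative of $\pi$ is constant along $\Sigma$. The vectors $\xi_3,\cdots,\xi_N$ are also constant along $\Sigma$, since their derivatives vanish on ${\cal T}_0$ by (\ref{eqn:roots}). The orthogonal complement of all these directions,
$$
E_0={\cal T}_0\oplus\R\xi_1\oplus\R\xi_2 ,
$$
is therefore a fixed subspace of dimension $2d+4$.

For $g\in\Sigma$ we have $g-o=y_1\xi_1+y_2\xi_2\in E_0$. Thus $\Sigma$ is a hypersurface of the sphere of radius $\sqrt{y_1^2+y_2^2}$ about $o$ in $o+E_0$. Its normal in the sphere is $\xi_\b$ with $\b=(y_2,-y_1,0,\cdots,0)$. By (\ref{eqn:roots}) its principal curvatures are, up to a common constant factor,
\begin{equation}
\frac{y_2}{y_1}\ >\ \frac{y_2-y_1}{y_2+y_1}\ >\ -\frac{y_1}{y_2}\ >\ -\frac{y_2+y_1}{y_2-y_1},
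\label{eqn:curv}
\end{equation}
with multiplicities $d-1,\,2,\,d-1,\,2$. They are constant on $\Sigma$, which means that $\Sigma$ is an isoparametric hypersurface \cite{Mun80}.

We now use the theorem of Stolz \cite{Sto99}. {\it Let a compact isoparametric hypersurface of a sphere have four distinct principal curvatures, with multiplicities $m_1\le m_2$, each occurring twice. Then $(m_1,m_2)$ is $(2,2)$ or $(4,5)$, or $m_1+m_2+1$ is a multiple of $2^{\phi(m_1-1)}$. Here $\phi(k)$ is the number of integers $1\le j\le k$ with $j\equiv0,1,2,4\pmod 8$.} Only the case $m_1=2$ is needed, which goes back to Ozeki and Takeuchi \cite{OT76}.

If $d\ge4$, then $(m_1,m_2)=(2,d-1)$ is neither of the two exceptional pairs. Since $\phi(1)=1$, the number $d+2$ is even. We have proved the following.

\medskip\noindent
{\bf Proposition 3.} {\it If $N\ge2$ and an intertwining radial map exists, then $d$ is $1$, $3$ or an even integer.}

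\medskip
Propositions 2 and 3 give part (iii), and the Theorem is proved.

\section{CONCLUDING REMARKS}

We have determined the indices for which the noncolliding generalized meanders come from a Gaussian matrix process for every $N$. They form the set (\ref{eqn:S}). The walkers with a wall, $d=3$, correspond to the exceptional pair of multiplicities $(2,2)$. This explains why their description by Gaussian Bogoliubov--de Gennes matrices does not continue to $d=5,7,9,\cdots$.

The Gaussian assumption cannot be dropped. For every $\nu>-1$ Demni \cite{Dem07} constructed the $N\times N$ Laguerre process $\Lambda$ of dimension $N+\nu$, and showed that the square roots of its eigenvalues have the transition density (\ref{eqn:q}). Start it from a matrix with eigenvalues $X_j(T)^2/T^2$. By (\ref{eqn:back}), or by the time inversion of \cite{Kat12}, the eigenvalue process of $t^2\Lambda(1/t-1/T)$ has the law of $(X_j(t)^2)_{1\le j\le N}$. So a matrix diffusion exists in all dimensions. For $N\ge2$ and odd $d\ge5$, our result shows that it cannot be written as $M^\dagger M$ with $M$ a Gaussian process.

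For a fixed $N$ the index $\kappa$ need not be an integer. Let $N=2$ and $\nu=0,1,2,\cdots$, and let $U$ consist of the matrices
$$
\begin{pmatrix}a/\sqrt2&z\\0&a/\sqrt2\end{pmatrix},\qquad a\in\R,\ z\in\C,
$$
extended by $\nu$ zero rows. For a standard Gaussian element of $U$, the norm $|\x|^2=a^2+|z|^2$ has the law $\chi_3^2$. The ratio $2x_1x_2/|\x|^2=a^2/(a^2+|z|^2)$ is an independent beta variable with parameters $(1/2,1)$. In polar coordinates this is the law proportional to $J_1(\x)e^{-|\x|^2/2}$ with $\delta=1/2$. Hence (\ref{eqn:M}) realizes $\kappa=2\nu+3/2$ for two particles.

Two questions are not settled here. The first is which noninteger values of $\kappa$ occur for a given $N$. The second concerns the distribution at a single time for odd $d\ge5$ and $\kappa>\nu$. For $N\ge2$ it cannot come from a Gaussian matrix whose support is a symmetry class, but we do not know whether it can come from another Gaussian matrix. By part (iii), such a matrix could not be extended to a Gaussian model of two intermediate times.

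\end{document}
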